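\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Jordan Type and the Number of Leaders for Controllability of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fewest leaders that control a consensus network is known to lie between the largest geometric multiplicity of the Laplacian and the sum of all geometric multiplicities. This paper finds the exact range. For every Jordan type, that is, for prescribed block sizes together with the information of which eigenvalues are zero, real or nonreal, we determine all leader numbers that occur among directed graphs with positive weights. They form an interval whose upper end is given by a knapsack formula. In particular, a strongly connected network of $n\geq2$ agents with geometric multiplicities at most $k<n$ needs at most $\lfloor kn/(k+1)\rfloor$ leaders, and a network with cyclic Laplacian needs at most $\lceil n/2\rceil$. Both bounds are sharp. For in-degree regular graphs with unit weights and cyclic Laplacian, the worst case has order $n/\sqrt{\log n}$, up to a factor $O(\log\log\log n)$.\\
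\textbf{keywords:} Multi-agent systems; Controllability; Leader selection; Jordan form; Matroids
\end{abstract}

\section{Introduction}

A network of agents running a consensus protocol is steered through a few of its members, the leaders. Whether a given choice of leaders makes the network controllable has been studied since the work of Tanner \cite{Tanner}. Every leader needs its own actuator, so the least number $r$ of leaders is a basic measure of the cost of control.

Much is known about finding $r$ for a given system. For general state matrices, Olshevsky \cite{Olshevsky} gave a greedy logarithmic approximation and showed that its order is optimal unless P$=$NP. Covering and integer programming formulations appear in \cite{Pequito,BJ}. Zero forcing sets \cite{MZC} and graph distances \cite{YAE} give sufficient conditions for controllability that depend on the topology alone.

Another line of work relates $r$ to the spectrum. If one input may act on many agents, the least number of inputs is the largest geometric multiplicity \cite{Yuan}. This is no longer true for leaders. Zhao, Guan and Wang \cite{ZGW} approached leader selection through the Jordan form of the Laplacian. Their Corollary 2 places $r$ between the largest geometric multiplicity and the sum of all of them, and their Example 1 has four agents, distinct eigenvalues and $r=2$. Aguilar \cite{Aguilar} later found undirected graphs with distinct eigenvalues in which about half of the agents must be controlled; see also the survey \cite[Section 3.5.4]{Survey}. For distinct eigenvalues, however, the bounds of \cite{ZGW} say only that $1\leq r\leq n$. It seems not to have been asked how much the Jordan form really says about $r$.

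This paper answers that question for directed graphs with positive weights. There are three contributions. (i) An upper bound on $r$ is proved which depends only on the Jordan type. It is strictly smaller than the bound of \cite{ZGW} for every graph with an edge. For distinct eigenvalues it is at most $\lceil n/2\rceil$, so the proportion in Aguilar's examples cannot be exceeded, even with weights and directions. (ii) For every Jordan type, each integer between the largest geometric multiplicity and the new bound is the leader number of some graph of that type. The corresponding range for strongly connected graphs is also determined. (iii) For in-degree regular graphs with unit weights and cyclic Laplacian, $O(n\log\log\log n/\sqrt{\log n})$ leaders always suffice, and $\Omega(n/\sqrt{\log n})$ may be necessary.

Section 2 fixes the model and the problem. Section 3 proves the upper bound, and Section 4 realizes all admissible values. Section 5 treats in-degree regular graphs. Examples are given in Section 6 and conclusions in Section 7. One construction is deferred to the Appendix.

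$\mathbf{Notations:}$ $\one$ is the all-ones vector and $e_v$ is a standard unit vector. A vector $w$ is \emph{zero-sum} if $w^T\one=0$, and its \emph{support} is the set of its nonzero coordinates. For a set $X$ of coordinates, $w|_X$ is the restriction of $w$ to $X$ and $w(X)=\sum_{v\in X}w(v)$. Eigenvectors are complex left eigenvectors.

\section{Preliminaries and problem formulation}

\subsection{Graph theory}

Let $\mathbb{G}$ be a directed graph without self-loops on a set $\mathbb{V}$ of $n$ nodes. An edge from $v$ to $u$ has weight $a_{uv}>0$, and $a_{uv}=0$ if there is no such edge. The adjacency matrix is $A=[a_{uv}]$ and the Laplacian is $L=\operatorname{diag}(A\one)-A$. Since $L\one=0$, every eigenvector of a nonzero eigenvalue is zero-sum. The matrix $L$ is \emph{cyclic} if all geometric multiplicities are $1$.

A \emph{source} is a strongly connected component that no edge enters from outside. If there are $c$ sources, the eigenvalue $0$ has algebraic and geometric multiplicity $c$ \cite{CV}. The rows of $L$ indexed by a source $Z$ vanish outside $Z$. Hence an eigenvector of the block $L_Z$, extended by zeros, is an eigenvector of $L$. By the Perron--Frobenius theorem, the left kernel of $L$ therefore has a basis of $c$ nonnegative vectors whose supports are the sources.

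\subsection{Problem formulation}

For a leader set $S\subseteq\mathbb{V}$, the agents evolve by
\begin{equation}\label{sys}
\dot x=-Lx+\sum_{v\in S}e_vu_v .
\end{equation}
The set $S$ is \emph{controlling} if (\ref{sys}) is controllable. The \emph{leader number} $r$ is the least size of a controlling set. It is additive over disjoint unions of graphs.

We say that $S$ \emph{detects} a subspace $W$ if no nonzero vector of $W$ vanishes on $S$. By the PBH test, $S$ is controlling if and only if it detects every eigenspace of $L$. It detects the left kernel if and only if it meets every source. A graph without edges has $r=n$, so we assume that there is an edge. Then $L$ has positive trace and thus a nonzero eigenvalue.

\begin{definition}
Let $\lambda_1,\dots,\lambda_t$ be the distinct nonzero eigenvalues of $L$, where only one member of each conjugate pair is listed. Put $\delta_i=1$ if $\lambda_i$ is real and $\delta_i=2$ otherwise. The Jordan type of $\mathbb{G}$ consists of $c$ and, for each $i$, the number $\delta_i$ and the sizes of the Jordan blocks of $\lambda_i$.
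\end{definition}

The values $\lambda_i$ are not part of the type. Any such list of data with $c,t\geq1$ is called a type. We write $k_i$ for the number of blocks of index $i$, $m_i$ for their total size, and
\[
k=\max_{1\leq i\leq t}k_i,\qquad N=\sum_{i=1}^t\delta_im_i=n-c .
\]

\begin{problem}
$\mathbf{Leader~range~problem}$: Given a Jordan type, find all integers that are the leader number of a graph of this type.
\end{problem}

The answer involves a knapsack problem. An integer vector $d=(d_1,\dots,d_t)$ is \emph{admissible} if $0\leq d_i\leq k_i$ for all $i$. Put
\begin{equation}\label{cost}
|d|=\sum_id_i,\qquad \cost(d)=\sum_{i:\,d_i>0}(\delta_id_i+1).
\end{equation}
The meaning of (\ref{cost}) is that $\delta_id_i+1$ nodes are just enough to carry $d_i$ independent eigenvectors of $\lambda_i$, and these force $d_i$ leaders among those nodes. With $d$ ranging over admissible vectors, define
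\begin{align*}
\kappa(q)&=\max\{|d|:\cost(d)\leq q\},\\
\kappa^*(q)&=\max\{|d|:\cost(d)\leq q,\ \text{and $d_a=0$ for some $a$ with $\delta_a=1$}\},\\
\rho&=\max\{\,c-1+\kappa(N+1),\ c+\kappa^*(N)\,\}.
\end{align*}
Here $\kappa^*(q)=-\infty$ if no $\delta_a$ equals $1$. We will show that the leader numbers of a type are exactly the integers from $\max\{c,k\}$ to $\rho$.

\section{Upper bound problem}

\subsection{Detecting independent subspaces}

The supports of eigenvectors may overlap in complicated ways. The next proposition shows that no pattern of overlaps is more expensive than the disjoint pattern described by (\ref{cost}).

For a subspace $W\subseteq\mathbb{C}^V$, its \emph{rank function} is $f(X)=\dim\{w|_X:w\in W\}$. If a basis of $W$ is written as the rows of a matrix, $f(X)$ is the rank of the columns in $X$. Thus $f$ is the rank function of a matroid, and $S$ detects $W$ if and only if $f(S)=f(V)$.

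\begin{proposition}\label{core}
Let $|V|=q\geq1$ and let $\delta_1,\dots,\delta_t$ be arbitrary positive integers. For each $i$, let $W_i=W_i^1,\dots,W_i^{\delta_i}$ be spaces of zero-sum vectors in $\mathbb{C}^V$ with a common rank function $f_i$. Suppose that the sum of all the $W_i^j$ is direct. Then:\\
1. There are integers $0\leq d_i\leq\dim W_i$ with $\cost(d)\leq q$ and a set $S$ of size $|d|$ that detects every $W_i$.\\
2. If all $\dim W_i\leq k$, then $V$ can be split into $k+1$ classes, possibly empty, such that the complement of each class detects every $W_i$.
\end{proposition}
Proof: We construct a fractional solution, show that it has a forest structure, and round it in two ways.

Part 1: Fix $v\in V$. Write bases of all the $W_i^j$ as the rows of one matrix. The rows are independent and zero-sum, so they remain independent when column $v$ is deleted. Take a nonzero maximal minor avoiding $v$, and apply the Laplace expansion along the blocks of rows. A nonzero term yields pairwise disjoint subsets of $V\setminus\{v\}$, of which $\delta_i$ are bases of $f_i$ for each $i$.

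Do this for every $v$, and let $x_i$ be the average of the indicator vectors of the $\delta_iq$ bases of $f_i$ so obtained. Then $x_i$ lies in
\[
P_i=\{y\in\mathbb{R}^V:\ y(X)\leq f_i(X)\text{ for all }X\subseteq V,\ \ y(V)=f_i(V)\},
\]
and every entry of $\sigma=\sum_i\delta_ix_i$ is at most $1-1/q$. The constraints for $X=V\setminus\{v\}$ show that the vectors of $P_i$ are nonnegative. Choose an extreme point $(y_1,\dots,y_t)$ of the nonempty polytope defined by $y_i\in P_i$ and $\sum_i\delta_iy_i=\sigma$. Then
\begin{equation}\label{small}
0\leq\delta_iy_i(v)<1\qquad\text{for all }i,v.
\end{equation}

Part 2: Call $X$ \emph{$i$-tight} if $y_i(X)=f_i(X)$. By submodularity, unions and intersections of $i$-tight sets are $i$-tight. Fix a maximal chain $\emptyset=X_0\subset X_1\subset\dots\subset X_h=V$ of such sets, and call the differences $X_l\setminus X_{l-1}$ the \emph{cells of index $i$}. Every $i$-tight set $X$ is a union of these cells. Otherwise some $(X\cap X_l)\cup X_{l-1}$ could be inserted into the chain.

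On the cell $E=X_l\setminus X_{l-1}$ define the matroid rank function
\[
f_E(Y)=f_i(X_{l-1}\cup Y)-f_i(X_{l-1}),\qquad Y\subseteq E.
\]
It is the rank of the columns in $Y$ modulo those in $X_{l-1}$. Since $X_{l-1}$ and $X_l$ are tight,
\begin{equation}\label{cell}
y_i(Y)\leq f_E(Y),\qquad y_i(E)=f_E(E).
\end{equation}
Say that $S$ \emph{spans} $E$ if $f_E(S\cap E)=f_E(E)$. If $S$ spans all cells of index $i$, induction on $l$ gives $f_i(S\cap X_l)=f_i(X_l)$, so $S$ detects $W_i$.

Form a bipartite graph by joining each cell to its elements, treating cells of different indices as different. We claim that this graph is a forest. Suppose $v_1,E_1,v_2,\dots,v_p,E_p,v_{p+1}=v_1$ is a cycle, and put
\[
z_i=\frac1{\delta_i}\sum_{l:\ E_l\text{ has index }i}(e_{v_l}-e_{v_{l+1}}).
\]
Then $\sum_i\delta_iz_i=0$. Cells of one index are disjoint, so some $z_i$ is nonzero. Moreover $z_i$ sums to zero on each cell of index $i$, and hence on each $i$-tight set. Thus both points $(y_i\pm\epsilon z_i)_i$ lie in the polytope for small $\epsilon$. This contradicts extremality and proves the claim.

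Root each tree of the forest at an element of $V$, and let $\tp(E)\in E$ be the parent of the cell $E$.

Part 3: Construct $S$ as follows.
\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm}\\
\midrule
Start with $S=\emptyset$.\\
\textbf{for} each cell $E$, in order of nonincreasing depth\\
\quad $d_E=f_E(E)-f_E(S\cap E)$;\\
\quad $U_E=\{v\in E: f_E((S\cap E)\cup\{v\})>f_E(S\cap E)\}$;\\
\quad add $d_E$ elements of $U_E$ to $S$ so that $S$ spans $E$,\\
\qquad including $\tp(E)$ whenever $\tp(E)\in U_E$;\\
\textbf{end for}\\
\bottomrule
\end{tabular}
\end{center}
The addition is possible because any element that raises the rank can be taken first when completing a spanning set. The final $S$ spans all cells, so it detects every $W_i$.

Consider the moment when a cell $E$ of index $i$ is reached. We have $f_E(E\setminus U_E)=f_E(S\cap E)$, so (\ref{cell}) gives $y_i(U_E)\geq d_E$. By (\ref{small}),
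\begin{equation}\label{charge}
|U_E|\geq\delta_id_E+1\qquad\text{whenever }d_E>0.
\end{equation}
The sets $U_E$ are pairwise disjoint. Indeed, let $v\in U_E$ belong to a later cell $E'$. If $v\neq\tp(E)$, then $E$ is the parent of $v$ and $E'$ is a child of $v$, so $E'$ would have come earlier. Hence $v=\tp(E)$. It is added to $S$ when $E$ is treated, and so $v\notin U_{E'}$.

Let $d_i$ be the sum of $d_E$ over the cells of index $i$. The numbers $f_E(E)$ for these cells add up to $\dim W_i$, so $d_i\leq\dim W_i$. Also $|S|=|d|$, and (\ref{charge}) gives $\cost(d)\leq\sum_E|U_E|\leq q$. This proves assertion 1.

Part 4: In each cell $E$ choose a base of $f_E$. Divide $E$ into at most $k+1$ pieces: each element of the base by itself, and the rest. By (\ref{small}) and (\ref{cell}), $f_E(E\setminus\{v\})>f_E(E)-1$ for every $v\in E$. Hence the removal of any one piece leaves a set spanning $E$.

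Now color $V$ with $k+1$ colors, going down the forest. When a cell is reached, only its top element has a color, so its pieces can be given distinct colors. The complement of each color class then spans all cells. This proves assertion 2. $\square$

\begin{remark}
When all $\delta_i=\dim W_i=1$, any $j\geq1$ of the supports cover at least $j+1$ elements. Assertion 2 then follows from Lov\'asz's theorem that such a hypergraph is $2$-colorable \cite{Lovasz}. Splitting a matroid along a chain of tight sets is a known rounding technique; see \cite{LOSZ}. What is needed here beyond these ideas is the strict inequality (\ref{small}), which comes from the zero row sums, and the count (\ref{charge}).
\end{remark}

\subsection{Bounds for the leader number}

\begin{theorem}\label{upper}
Every positively weighted directed graph with at least one edge satisfies $r\leq\rho$. If it is strongly connected, then $r\leq\kappa(n)$.
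\end{theorem}
Proof: Let $W_i$ be the eigenspace of $\lambda_i$. For $R\subsetneq\mathbb{V}$, let $W_i^R$ consist of the vectors of $W_i$ that vanish on $R$, regarded as vectors on $\mathbb{V}\setminus R$. If $\delta_i=2$, take the complex conjugate of $W_i^R$ as its second copy. Eigenspaces of distinct eigenvalues are independent, so Proposition \ref{core} applies on $\mathbb{V}\setminus R$. It gives $d$ and $S$ such that $R\cup S$ detects the eigenspaces of all nonzero eigenvalues. There are two cases.

Suppose some source $Z$ has at least two nodes. Let $R$ contain one node from each of the other $c-1$ sources. Then $|\mathbb{V}\setminus R|=N+1$, so $|S|\leq\kappa(N+1)$. The block $L_Z$ has positive trace, so some nonzero eigenvalue of $L$ has an eigenvector supported in $Z$. Hence $S$ meets $Z$. Thus $R\cup S$ meets every source and is controlling, which gives $r\leq c-1+\kappa(N+1)$. This case includes the strongly connected graphs.

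Suppose instead that all sources are single nodes, and let $R$ be the set of these nodes. Listing $R$ first,
\[
L=\begin{pmatrix}0&0\\-B&F\end{pmatrix}.
\]
The $N\times N$ block $F$ is nonsingular, since $0$ has algebraic multiplicity $c$. Its off-diagonal entries are nonpositive. By the Perron--Frobenius theorem it has a real eigenvalue $\lambda_a\neq0$ with a nonnegative eigenvector $u$. Then $w=(-B^Tu/\lambda_a,\,u)$ lies in $W_a$. As $w$ is zero-sum, it does not vanish on $R$. Therefore $d_a\leq\dim W_a^R\leq k_a-1$.

We have $\cost(d)\leq N$ and $r\leq c+|d|$. If $d_a=0$, then $|d|\leq\kappa^*(N)$. If $d_a>0$, then $d+e_a$ is admissible and costs at most $N+1$, so $|d|\leq\kappa(N+1)-1$. In both cases $r\leq\rho$. $\square$

\begin{corollary}\label{simple}
For a positively weighted directed graph with at least one edge, the following hold.\\
1. $r\leq c+\lfloor k(n-c)/(k+1)\rfloor$. In particular, $r\leq\lceil n/2\rceil$ if $L$ is cyclic.\\
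2. If the graph is strongly connected, then $r\leq\lfloor kn/(k+1)\rfloor$. Moreover, the agents can be split into $k+1$ classes such that the complement of each class is controlling. For cyclic $L$, the agents thus split into two controlling sets.\\
3. Suppose the graph is strongly connected, its weights are rational, and every nonzero eigenvalue has degree at least $\delta$ over $\mathbb{Q}$. Then $r\leq\lfloor kn/(\delta k+1)\rfloor$.
\end{corollary}
Proof: Admissible vectors satisfy $\cost(d)\geq(1+1/k)|d|$. Hence $\kappa^*(q)\leq\kappa(q)\leq\lfloor kq/(k+1)\rfloor$, and Theorem \ref{upper} gives the bounds in assertions 1 and 2.

In a strongly connected graph, a set that detects the eigenspaces of all nonzero eigenvalues is nonempty and hence controlling. So the partition comes from Proposition \ref{core}.

For assertion 3, apply Proposition \ref{core} with one index for each irreducible factor of the characteristic polynomial other than $x$. The copies are the eigenspaces of the roots of that factor. They have Galois conjugate bases and therefore a common rank function. Now $n\geq\cost(d)\geq(\delta+1/k)|d|$. $\square$

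\begin{remark}
The definitions give $\rho\leq c+\sum_ik_i-1$. Thus the upper bound in \cite[Corollary 2]{ZGW} is not attained by any graph with an edge.
\end{remark}

\section{Realization problem}

\subsection{Strongly connected graphs}

We perturb the Laplacian of the complete graph, a standard device in inverse eigenvalue problems, while keeping control of the supports of the eigenvectors.

\begin{proposition}\label{build}
Take a type with $c=1$ and an admissible $d$ with $\cost(d)\leq n$. Let $\mu_1,\dots,\mu_t$ be distinct, with $\mu_i$ real if $\delta_i=1$ and in the open upper half-plane if $\delta_i=2$. For every sufficiently small $\epsilon>0$ there is a complete directed graph of this type with the following properties.\\
1. $\one^TL=0$ and $\lambda_i=1+\epsilon\mu_i$.\\
2. There are disjoint node sets $C_i$, one for each $d_i>0$, such that $\lambda_i$ has $d_i$ independent eigenvectors supported in $C_i$. Consequently $r\geq|d|$.\\
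If $|d|\geq k$, the graph can be chosen with $r=|d|$. Alternatively, if all $\delta_i=1$ and all blocks have size $1$, it can be chosen with symmetric weights.
\end{proposition}
Proof: Choose disjoint sets $C_i$ of size $\delta_id_i+1$. Name the nodes of $C_i$ as $z_i$ and $u_{il}$ for $1\leq l\leq d_i$, together with $u'_{il}$ if $\delta_i=2$. For each index $i$ we select zero-sum vectors $w_{i1},\dots,w_{im_i}$, real if $\delta_i=1$. The first $d_i$ are fixed as
\[
w_{il}=\begin{cases}e_{u_{il}}-e_{z_i},&\delta_i=1,\\ e_{u_{il}}-e_{z_i}+\sqrt{-1}\,(e_{u'_{il}}-e_{z_i}),&\delta_i=2,\end{cases}
\]
and the others are free. We require that all $w_{il}$, together with their conjugates when $\delta_i=2$, form a basis of the zero-sum space. This can be arranged, because the fixed vectors and the conjugates of the nonreal ones are independent, and $\sum_i\delta_im_i=n-1$.

Define a real matrix $X$ by the following conditions. First, $\one^TX=0$. Second, the $w_{il}$ form left Jordan chains of the prescribed lengths for $\mu_i$, with eigenvectors $w_{i1},\dots,w_{ik_i}$. Third, when $\delta_i=2$ their conjugates do the same for $\bar\mu_i$. Every row vector $y^TX$ is zero-sum, so $X\one=0$. Put
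\[
L=I-\tfrac1n\one\one^T+\epsilon X .
\]
Its row and column sums vanish, and for small $\epsilon$ its off-diagonal entries are negative. So it is the Laplacian of a complete directed graph. On zero-sum row vectors it acts as $I+\epsilon X$, which gives the type and the stated eigenvalues and eigenvectors. A controlling set has at least $d_i$ nodes in $C_i$, so $r\geq|d|$.

Let $|d|\geq k$, and let $S$ be the set of all $u_{il}$. The fixed vectors of index $i$ restrict to distinct unit vectors on $S$. Since $S\neq\mathbb{V}$, a zero-sum vector can have any restriction to $S$. Since $|S|\geq k_i$, the free vectors can therefore be chosen to make $w_{i1}|_S,\dots,w_{ik_i}|_S$ independent. Each of these $t$ requirements, and also the basis requirement, fails only on a proper real algebraic subset of the space of free vectors. So all can be met at once. Then $S$ is controlling and $r=|d|$.

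For the last claim, replace the fixed vectors by real orthonormal bases of the zero-sum spaces on the $C_i$, and complete them to an orthonormal basis of the whole zero-sum space. Then $X$ is symmetric. $\square$

\begin{theorem}\label{strong}
For every type with $c=1$, the leader numbers of the strongly connected, positively weighted graphs of that type are exactly the integers $r$ with $k\leq r\leq\kappa(n)$. If all $\delta_i=1$ and all blocks have size $1$, the value $\kappa(n)$ is attained with symmetric weights.
\end{theorem}
Proof: (Necessity) A set detecting a space of dimension $k$ has at least $k$ elements. The upper bound is Theorem \ref{upper}.

(Sufficiency) Take a vector attaining $\kappa(n)$ and lower its entries until $|d|=r$. The cost does not increase, so Proposition \ref{build} applies. For the last statement use its symmetric version with $|d|=\kappa(n)$, together with Theorem \ref{upper}. $\square$

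The interval is never empty, since $\delta_ik_i+1\leq n$ for every $i$.

\begin{corollary}
For all $n>k\geq1$, some connected undirected weighted graph with largest multiplicity $k$ has $r=\lfloor kn/(k+1)\rfloor$.
\end{corollary}
Proof: Take a real diagonalizable type with $c=1$ in which all $k_i$ equal $k$, except that the last may be smaller. Let $j=\lceil n/(k+1)\rceil$. Since $n-j\leq\min\{jk,n-1\}$, some admissible $d$ with at most $j$ nonzero entries has $|d|=n-j=\lfloor kn/(k+1)\rfloor$. Its cost is at most $n$. Apply Theorem \ref{strong} and Corollary \ref{simple}. $\square$

\subsection{General directed graphs}

The next theorem solves the leader range problem.

\begin{theorem}\label{main}
For every Jordan type, the leader numbers of the positively weighted directed graphs of that type are exactly the integers $r$ with
\[
\max\{c,k\}\ \leq\ r\ \leq\ \max\{\,c-1+\kappa(N+1),\ c+\kappa^*(N)\,\}.
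\]
\end{theorem}
Proof: (Necessity) The lower bound is the largest dimension of an eigenspace, and the upper bound is Theorem \ref{upper}.

(Sufficiency) We cover the interval in three parts.

Part 1: Let $c-1+k\leq r\leq c-1+\kappa(N+1)$. Theorem \ref{strong} gives a strongly connected graph on $N+1$ nodes with the prescribed blocks at the nonzero eigenvalues and with leader number $r-c+1$. Add $c-1$ isolated nodes.

Part 2: Let $\max\{c,k\}\leq r\leq c-1+k$. Then $q=c+k-r$ satisfies $1\leq q\leq\min\{c,k\}$. For every index $i$, assign its $l$-th Jordan block to group $\min\{l,q\}$. The largest number of blocks of one index is $1$ in each of the first $q-1$ groups, and it is $k-q+1$ in the last. By Proposition \ref{build}, realize each group by a strongly connected graph with exactly this leader number, using the same $\mu_i$ and $\epsilon$ for all groups. The disjoint union of these graphs and $c-q$ isolated nodes has the given type. Its leader number is $(q-1)+(k-q+1)+(c-q)=r$.

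Part 3: Since $\kappa^*(N)\leq\kappa(N+1)$, at most one value remains. It is $r=c+|d|$, where $d$ is admissible, $|d|=\kappa(N+1)$, $\cost(d)\leq N$, and $d_a=0$ for some $a$ with $\delta_a=1$. If $\cost(d)<N$, then $d+e_a$ would cost at most $N+1$, contradicting $|d|=\kappa(N+1)$. Hence $\cost(d)=N$. With $I=\{i:d_i>0\}$, this reads
\[
\sum_{i=1}^t\delta_i(m_i-d_i)=|I| .
\]
The index $a\notin I$ contributes $m_a$ to the sum. So at least $m_a$ indices $i\in I$ have $m_i=d_i$.

Divide the indices other than $a$ into $m_a$ nonempty groups. Each of the first $m_a-1$ groups is a single index $i\in I$ with $m_i=d_i$, and the last group contains the rest. For a group $g$ put $n_g=1+\sum_{i\in g}\delta_im_i$. Then $\sum_gn_g=N=\cost(d)$. The equality $n_g=\cost(d|_g)$ holds for the first $m_a-1$ groups, and hence also for the last. Proposition \ref{build}, with distinct $\mu_i$ and a common small $\epsilon$, gives a Laplacian $L_g$ for $d|_g$ on a set $V_g$ of $n_g$ nodes.

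Arrange the $m_a$ groups in chains whose lengths are the block sizes of index $a$, and add a new node $o$. If $g$ is first in its chain, join $o$ to every node of $V_g$ with weight $1$. If $g$ follows $g'$, join every node of $V_{g'}$ to every node of $V_g$ with weight $1/n_{g'}$. Let $L$ be the resulting Laplacian.

All nodes of $V_g$ receive the same new edges, of total weight $1$. So $L$ acts on zero-sum row vectors supported in $V_g$ as $L_g$ plus the identity. This gives the prescribed blocks for each $i\neq a$, at the eigenvalue $2+\epsilon\mu_i$, and preserves the eigenvectors supported in $C_i$. Next, $e_o^TL=0$. Finally, put $b_g=\one_{V_g}/n_g-e_o$, where $\one_{V_g}$ is the indicator vector of $V_g$. Since $\one^TL_g=0$,
\[
b_g^TL=\begin{cases}b_g^T,&g\text{ is first in its chain},\\ b_g^T-b_{g'}^T,&g\text{ follows }g'.\end{cases}
\]
This gives the blocks of index $a$, at the eigenvalue $1$. The vectors considered span the whole space, so there are no other blocks.

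A controlling set contains $o$ and at least $d_i$ nodes of each $C_i$. After adding $c-1$ isolated nodes, we obtain a graph of the given type with leader number at least $c+|d|=\rho$. Equality follows from Theorem \ref{upper}. $\square$

\section{An application}

A graph with unit weights is \emph{in-degree regular} if all nodes have the same in-degree $\Delta$. Controllability of these graphs was considered in \cite[Section 5]{ZGW}. We ask whether they can come close to the bound $\lceil n/2\rceil$ for cyclic Laplacians. They cannot, although the worst-case proportion of leaders decays very slowly.

The lower bound needs many small graphs with disjoint spectra. Abrams, Landau, Pommersheim and Srivastava \cite{ALPS} obtained $2^{\Omega(h^2)}$ distinct eigenvalues from $h\times h$ matrices of bounded height, by counting cycles through one node and forcing irreducibility modulo a prime. We adapt their idea to loopless graphs with a twofold symmetry and without repeated eigenvalues.

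\begin{proposition}\label{gadget}
Let $h=2\cdot3^a$ with $a\geq2$, and let $s=\lfloor h/7\rfloor$. There are at least $2^{s^2-4s}$ unit-weight directed graphs on $2h$ nodes, with in-degrees at most $s+1$ and adjacency matrices of the form $\left(\begin{smallmatrix}P&Q\\Q&P\end{smallmatrix}\right)$, such that the characteristic polynomials of all the matrices $P+Q$ and $P-Q$ are pairwise distinct, irreducible over $\mathbb{Q}$, and not cyclotomic.
\end{proposition}
Proof: The construction is given in the Appendix. $\square$

\begin{theorem}\label{regular}
Let $r_{\rm reg}(n)$ be the largest leader number of an in-degree regular graph with $n$ nodes, unit weights and cyclic Laplacian. There are constants $c_1,c_2>0$ such that, for all large $n$,
\[
c_1\frac{n}{\sqrt{\log n}}\ \leq\ r_{\rm reg}(n)\ \leq\ c_2\frac{n\log\log\log n}{\sqrt{\log n}} .
\]
The lower bound holds even for graphs with $n$ distinct eigenvalues.
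\end{theorem}
Proof: Since $L=\Delta I-A$, we may work with the eigenvectors of $A$.

(Upper bound) Each eigenvalue $\alpha$ of $A$ has one eigenvector up to scaling; let $T_\alpha$ be its support. We need a small set that meets every $T_\alpha$. The number $\alpha$ is an eigenvalue of the principal submatrix of $A$ on $T_\alpha$, which is a $0$--$1$ matrix. Also, Galois conjugate eigenvalues have the same support. Put
\[
\ell=\log_2n,\qquad s=\lfloor\tfrac12\sqrt\ell\rfloor,\qquad b=\lfloor\tfrac14\sqrt{\ell/\log_2\ell}\rfloor .
\]
Each eigenvalue belongs to at least one of four classes.
\begin{enumerate}
\item $|T_\alpha|\leq s$. Counting $0$--$1$ matrices, there are at most $s^22^{s^2}\leq\ell n^{1/4}$ such $\alpha$.
\item $|T_\alpha|\leq\ell$ and $\alpha$ has degree at most $b$. The minimal polynomial of $\alpha$ is monic and integral, with roots of modulus at most $\ell$. Its coefficients have modulus at most $(2\ell)^b$. So there are at most $b^2(6\ell)^{b^2}\leq\ell n^{1/8}$ such $\alpha$.
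\item $|T_\alpha|>s$ and $\alpha$ has degree greater than $b$. These eigenvalues have at most $n/b$ different supports.
\item $|T_\alpha|>\ell$. There are at most $n$ such $\alpha$.
\end{enumerate}
Select each node independently with probability $\theta=s^{-1}\ln(s/b)$, and then add one node from each support that was missed. The result is controlling, and its expected size is at most
\[
\theta n+2\ell n^{1/4}+\frac nb\,e^{-\theta s}+ne^{-\theta\ell}.
\]
Here $s/b=\Theta(\sqrt{\log\ell})$, the third term equals $n/s$, and $\theta\ell\geq\sqrt\ell$ for large $n$. The total is $O(n\log\log\ell/\sqrt\ell)$, as required.

(Lower bound) Now let $h$ and $s$ be as in Proposition \ref{gadget}, with $h$ least such that $2^{s^2-4s}\geq n$. Then $h=O(\sqrt{\log n})$. Put $\Delta=s+2$, and choose a prime $p$ with $h+1<p\leq2h+2$. The graph consists of three kinds of blocks:
\begin{itemize}
\item a circulant on $\mathbb{Z}_p$, in which $v$ receives edges from $v+1,\dots,v+\Delta$;
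\item $M=\lfloor(n-p-2)/(2h)\rfloor$ different graphs from Proposition \ref{gadget};
\item a directed cycle on the remaining nodes, of which there are at least two.
\end{itemize}
A node outside the circulant with in-degree $j$ in its own block also receives edges from the nodes $1,\dots,\Delta-j$ of the circulant. The graph is in-degree regular, and $A$ is block triangular.

The circulant has the eigenvalues $\Delta$ and $\alpha_u=\sum_{l=1}^\Delta\zeta^{ul}$ for $1\leq u<p$, where $\zeta$ is a primitive $p$-th root of unity. The numbers $\zeta,\dots,\zeta^{p-1}$ are independent over $\mathbb{Q}$. So $\alpha_u=\alpha_{u'}$ implies $u\{1,\dots,\Delta\}=u'\{1,\dots,\Delta\}$ modulo $p$. Summing both sets gives $u=u'$, because $p>\Delta+1$. Thus the $\alpha_u$ are distinct conjugates of degree $p-1>h$. They are not roots of unity, since $|\alpha_u|=1$ would give $|1-\zeta^{u\Delta}|=|1-\zeta^u|$ and hence $\Delta\equiv\pm1\pmod p$.

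The $M$ blocks of the second kind contribute distinct eigenvalues of degree $h$, none of which is a root of unity. The cycle contributes distinct roots of unity. Hence $A$ has $n$ distinct eigenvalues.

In one of the $M$ blocks, take an eigenvector $w$ of $P-Q$. Corresponding nodes of the two halves receive the same edges from the circulant. Therefore $(w,-w)$, extended by zeros, is an eigenvector of $A$. So each of these blocks contains a leader, and $r\geq M=\Omega(n/\sqrt{\log n})$. $\square$

\section{Simulation}

The two examples below are computed exactly.

\begin{example}
Join $v$ to $u$ with weight $1$ whenever $1\leq v<u\leq n$. The eigenvalues of $L$ are $0,1,\dots,n-1$, with eigenvectors $e_1,\ e_2-e_1,\ \dots,\ e_n-e_{n-1}$. A set is controlling if and only if it contains agent $1$ and one of any two consecutive agents. Hence $r=\lceil n/2\rceil$, and the bound for cyclic Laplacians in Corollary \ref{simple} is attained for every $n\geq2$. For $n=4$ this is Example 1 of \cite{ZGW}, which is therefore a worst case.
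\end{example}

\begin{example}
Let $n=4$ and $c=1$, with one nonzero real eigenvalue and one conjugate pair. The two indices cost $2$ and $3$, so $\kappa(4)=1$, $\kappa^*(3)=1$ and $\rho=2$. Thus every strongly connected network of four agents with a nonreal eigenvalue can be controlled by one leader. Without strong connectivity, two may be needed. For
\[
L=\begin{pmatrix}0&0&0&0\\-1&2&0&-1\\-1&-1&2&0\\-1&0&-1&2\end{pmatrix}
\]
the eigenvalues are $0$, $1$, $2-\omega$ and $2-\bar\omega$, where $\omega$ is a primitive cube root of unity. The eigenvectors are $(1,0,0,0)$, $(-3,1,1,1)$, $(0,1,\omega,\omega^2)$ and the conjugate of the last. The first and third have disjoint supports, so $r=2$. This shows that the term $c+\kappa^*(N)$ in Theorem \ref{main} cannot be dropped.
\end{example}

\section{Conclusion}

For directed graphs with positive weights, the leader numbers compatible with a given Jordan type have been determined, both in general and under strong connectivity. The largest geometric multiplicity is always attainable. The worst case is attained by eigenvectors on small disjoint groups of agents, and a knapsack formula gives its value. For in-degree regular graphs with unit weights and cyclic Laplacian, the worst case has been found up to a factor $O(\log\log\log n)$. Whether this factor can be removed remains open.

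\section{Appendix}

Proof of Proposition \ref{gadget}

Part 1: For $\beta=(\beta_{ij})\in\{0,1\}^{s\times s}$, consider the following \emph{forward edges} on $\{0,\dots,h-1\}$:
\begin{itemize}
\item $v\to v+1$ for $0\leq v\leq h-2$;
\item $3i\to3i+2$ and $3i+1\to3i+3$ for $0\leq i<s$;
\item $3i\to h-j$ for $1\leq i,j\leq s$ with $\beta_{ij}=1$.
\end{itemize}
The \emph{return edges} are $h-1\to0$ and $h/2-1\to0$. Let $P$ and $Q$ be the adjacency matrices of the forward and return edges. Since $h\geq18$, we have $3s\leq h/2-1<h-s$ and $4s+2<h$. The graph with adjacency matrix $\left(\begin{smallmatrix}P&Q\\Q&P\end{smallmatrix}\right)$ has no loops or multiple edges, and its in-degrees are at most $s+1$.

For $0\leq i<s$, the forward paths from $3i$ to $3i+3$ have lengths $2,2,3$. Put $\gamma(z)=2z^2+z^3$. The forward paths from $0$ followed by one return edge are counted, according to length, by
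\[
\phi_\beta(z)=\gamma^s\,(z^{h-3s}+z^{h/2-3s})+\sum_{i,j=1}^s\beta_{ij}\,\gamma^iz^{j+1}.
\]
The matrix $P$ is nilpotent, and $Q=e_0y^T$ with $y=e_{h-1}+e_{h/2-1}$. The matrix determinant lemma gives
\[
\det(I-z(P\pm Q))=1\mp z\,y^T(I-zP)^{-1}e_0=1\mp\phi_\beta(z).
\]
So $P\pm Q$ has characteristic polynomial $f_\beta^\pm(x)=x^h(1\mp\phi_\beta(1/x))$. Its constant term is $\mp1$, its coefficient of $x$ is $\mp2s$, and its coefficient of $x^{h-1}$ is $0$. Thus it is not palindromic, and hence not cyclotomic.

Part 2: Let $\beta\neq\beta'$. The lowest term of $\gamma^iz^{j+1}$ is $2^iz^{2i+j+1}$. Among the pairs $(i,j)$ with $\beta_{ij}\neq\beta'_{ij}$, those that minimize $2i+j$ have distinct values of $i$. The corresponding coefficient of $\phi_\beta-\phi_{\beta'}$ is therefore a nonempty signed sum of distinct powers of $2$, which is nonzero. Hence $\phi_\beta\neq\phi_{\beta'}$. The constant term distinguishes the two signs, so all the polynomials $f_\beta^\pm$ are distinct.

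Part 3: Modulo $2$ we have $\gamma\equiv z^3$. Keep only those $\beta$ for which $\sum_{i,j}\beta_{ij}z^{3i+j+1}\equiv0\pmod2$. These are at most $4s$ homogeneous linear conditions over $\mathbb{F}_2$, so at least $2^{s^2-4s}$ choices remain. For each of them,
\[
f_\beta^\pm(x)\equiv x^h+x^{h/2}+1\pmod2 .
\]
The right side is the cyclotomic polynomial of order $3^{a+1}$. It is irreducible over $\mathbb{F}_2$, because $2$ is a primitive root modulo every power of $3$. Hence $f_\beta^\pm$ is irreducible over $\mathbb{Q}$. $\square$

\end{document}
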